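# An elementary proof of the $\mathcal S$-property for separable quadratic constraints under Slater and Z-matrix conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zazo established the $\mathcal S$-property, and hence strong duality, for nonconvex quadratic problems whose constraints act on disjoint blocks of variables. His theorem assumes Slater's condition (two-sided for equalities), a range condition that makes the constraints diagonal after a change of variables, and a Z-matrix pattern, up to signs, in the transformed objective. We prove this theorem from first principles. The constraints are moved into the objective one at a time, and each multiplier is the infimum of an explicit ratio. The argument rests on the Cauchy–Schwarz inequality in the plane and uses no duality or separation theorem. Inequalities and equalities are treated together.

## 1 Introduction

A nonconvex quadratic problem (QP) with one strictly feasible inequality constraint has no duality gap, by the $\mathcal S$-lemma of Yakubovich [1]. Moré [2] treated one equality constraint. With more constraints a gap may appear, and additional structure is needed; see the survey [3]. The main result of Zazo's thesis [4, Theorem 3], which is also Theorem 4 in [5], allows any number of constraints provided that they do not overlap and that the objective satisfies a sign condition. Its proof starts from a semidefinite theorem of alternatives and extracts a solution of rank one. It then returns to the original variables by separate arguments for inequalities and equalities.

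The sign condition has a longer history. Zhang [6] and Kim and Kojima [7] showed that it makes the semidefinite relaxation exact, by taking square roots of the diagonal entries of a relaxed solution. Jeyakumar, Lee and Li [8] derived theorems of alternatives for quadratic inequalities with Z-matrices from the convexity of an associated image set. The passage from such convexity to an $\mathcal S$-lemma remains the standard approach, as in the recent work [9].

A shorter route avoids matrix variables. Ben-Tal and Teboulle [10] used the squares of the coordinates as new variables. Chancelier and De Lara [11, Proposition 9], [12] show that this substitution gives a convex problem under the sign condition. The simplest proof of Zazo's theorem that we can assemble from the literature combines this reformulation with the multiplier theorem of convex programming [13, Theorem 28.2], or with a direct separation argument in the image space. One must then also verify a relative interior condition, or exclude a zero multiplier on the objective.

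Our contribution is to dispense with that whole duality stage. From the earlier work we keep one inequality about two points (Lemma 1). It is the rank-two case of the construction in [6, 7], and it expresses the convexity found in [8, 11]. Because the constraints do not overlap, each one takes the signs prescribed by Slater's condition while all the others hold. This lets us obtain the multipliers successively, each by comparing two ratios. Placing a scalar between two families of ratios is the classical extension step of the Hahn–Banach theorem [14, Theorem 3.2], and induction on the number of constraints is familiar from proofs of Farkas' lemma such as [15]. We claim only their use here, which gives a complete proof in less than a page and a formula for the multipliers. No result cited above is used in the proof.

Section 2 states the problem and the $\mathcal S$-property. Section 3.1 proves the main theorem. Section 3.2 replaces the range condition by further conditions on the objective, with the one additional argument given in Appendix A.

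## 2 Problem formulation

Let $\mathcal N=\{1,\dots,N\}$ and split $\mathbf x\in\mathbb R^p$ into disjoint blocks $x_i\in\mathbb R^{n_i}$, $i\in\mathcal N$. We study

$$
\begin{aligned}
\inf_{\mathbf x}\quad & f(\mathbf x)=\mathbf x^TA_0\mathbf x+2b_0^T\mathbf x+c_0\\
\text{s.t.}\quad & g_i(\mathbf x)=x_i^T\tilde A_ix_i+2\tilde b_i^Tx_i+c_i\ \trianglelefteq_i\ 0\qquad\forall i\in\mathcal N,
\end{aligned}
\tag{QP}
$$

where $A_0$ and the $\tilde A_i$ are real symmetric matrices, possibly indefinite, and each $\trianglelefteq_i$ is either $\le$ or $=$. Problems QPI and QPE of [4] are the cases with only inequalities and only equalities. We write $\bar A_0,\dots,\bar A_N$ for the symmetric matrices of size $p+1$ that satisfy

$$
f(\mathbf x)=\bar{\mathbf x}^T\bar A_0\bar{\mathbf x},\qquad g_i(\mathbf x)=\bar{\mathbf x}^T\bar A_i\bar{\mathbf x},\qquad\text{where }\bar{\mathbf x}=(\mathbf x^T,1)^T .
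$$

**Assumption 1** (Slater's condition). *Every $g_i$ takes a negative value. If constraint $i$ is an equality, $g_i$ also takes a positive value.*

Under this assumption each constraint can be satisfied on its own; for an equality this follows from the intermediate value theorem. The blocks can be chosen independently, so

$$
\text{every value of } g_k \text{ is attained at a point that satisfies all constraints } i\neq k. \tag{1}
$$

### 2.1 Dual formulation

Let $\Gamma_i=\mathbb R_+$ for an inequality and $\Gamma_i=\mathbb R$ for an equality, and set $\Gamma=\Gamma_1\times\dots\times\Gamma_N$. The dual problem is to maximize $q(\boldsymbol\lambda)=\inf_{\mathbf x}\big[f(\mathbf x)+\sum_i\lambda_ig_i(\mathbf x)\big]$ over $\Gamma$.

**Definition 1** ($\mathcal S$-property [4, Definition 2]). *Problem (QP) has the $\mathcal S$-property if, for every $\alpha\in\mathbb R$, the following statements are equivalent:*

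$$
f(\mathbf x)\ge\alpha\ \text{ for every feasible }\mathbf x; \tag{2a}
$$

$$
\exists\boldsymbol\lambda\in\Gamma\ \text{ such that }\ f(\mathbf x)+\sum_{i\in\mathcal N}\lambda_ig_i(\mathbf x)\ge\alpha\quad\forall\mathbf x\in\mathbb R^p. \tag{2b}
$$

Statement (2b) always implies (2a), because $\lambda_ig_i\le0$ at feasible points. If the $\mathcal S$-property holds and (QP) has a finite value $f^*$, the choice $\alpha=f^*$ gives $\max_\Gamma q=f^*$. Thus the duality gap is zero and the dual optimum is attained.

## 3 Analysis of the $\mathcal S$-property

The argument has two steps. We first show that any two points can be replaced by a third that averages the constraint values exactly, with objective value at most the average. We then apply this fact once for each constraint.

The hypotheses refer to a blockwise change of variables, given by

$$
P=\begin{pmatrix}P_1&&&p_1\\&\ddots&&\vdots\\&&P_N&p_N\\0&\cdots&0&1\end{pmatrix},\qquad F_i=P^T\bar A_iP\quad(i=0,\dots,N), \tag{3}
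$$

with $P_i\in\mathbb R^{n_i\times n_i}$ invertible and $p_i\in\mathbb R^{n_i}$. A *Z-matrix* is a matrix with no positive entry off the diagonal. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. In [4], $\alpha$ is subtracted from the last diagonal entry of $F_0$, which affects none of the hypotheses below.

### 3.1 Diagonal constraint matrices

Suppose that $\tilde b_i\in\operatorname{range}[\tilde A_i]$ for every $i\in\mathcal N$. Choose

$$
P_i=Q_iS_i,\qquad p_i=-\tilde A_i^\dagger\tilde b_i, \tag{4}
$$

where $Q_i$ is an orthogonal matrix of eigenvectors of $\tilde A_i$, $S_i$ is any invertible diagonal matrix, and $\dagger$ denotes the pseudoinverse. Then $P_i^T\tilde A_iP_i$ is diagonal and $\tilde A_ip_i+\tilde b_i=0$, so $F_1,\dots,F_N$ are diagonal. The choice made in [4] is of this type. In what follows, any matrix (3) that makes $F_1,\dots,F_N$ diagonal may be used.

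**Lemma 1.** *Suppose that $F_1,\dots,F_N$ are diagonal and that $DF_0D$ is a Z-matrix for some sign matrix $D$. For all $\mathbf u,\mathbf v\in\mathbb R^p$ and $t\in[0,1]$ there is a $\mathbf w\in\mathbb R^p$ such that*

$$
f(\mathbf w)\le tf(\mathbf u)+(1-t)f(\mathbf v),\qquad g_i(\mathbf w)=tg_i(\mathbf u)+(1-t)g_i(\mathbf v)\quad\forall i\in\mathcal N. \tag{5}
$$

*Proof.* Replacing $D$ by $-D$ if necessary, assume that its last diagonal entry is $1$. Then $PD$ is invertible and preserves the last coordinate. Write $\bar{\mathbf u}=PD\xi$ and $\bar{\mathbf v}=PD\eta$, and put

$$
\zeta_j=\sqrt{t\xi_j^2+(1-t)\eta_j^2},\qquad j=1,\dots,p+1. \tag{6}
$$

Since $\zeta_{p+1}=1$, we have $PD\zeta=\bar{\mathbf w}$ for some $\mathbf w$. By the Cauchy–Schwarz inequality,

$$
\zeta_j\zeta_l\ge t\,\xi_j\xi_l+(1-t)\,\eta_j\eta_l,\qquad\text{with equality for }j=l .
$$

Multiplying by $(DF_0D)_{jl}$, which is nonpositive for $j\ne l$, and summing over $j,l$ gives the inequality in (5). Doing the same with the diagonal matrices $DF_iD$ gives the equalities. $\square$

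**Theorem 1** (Zazo [4, Theorem 3]). *Let Assumption 1 hold and let $\tilde b_i\in\operatorname{range}[\tilde A_i]$ for every $i\in\mathcal N$. Let $P$ be any matrix (3) for which $F_1,\dots,F_N$ are diagonal. If $DF_0D$ is a Z-matrix for some sign matrix $D$, then (QP) has the $\mathcal S$-property.*

*Proof.* Assume (2a). For $k=0,\dots,N$, let $X_k$ be the set of points that satisfy the constraints with index $i>k$. We choose $\lambda_k\in\Gamma_k$ successively so that

$$
h_k:=f-\alpha+\sum_{i\le k}\lambda_ig_i\ \ge\ 0\quad\text{on }X_k. \tag{7}
$$

For $k=0$ this is (2a), and for $k=N$ it is (2b).

Suppose that $h_{k-1}\ge0$ on $X_{k-1}$, and put $r=-h_{k-1}/g_k$ wherever $g_k\ne0$. We claim that

$$
r(\mathbf v)\le r(\mathbf u)\qquad\text{whenever }\mathbf u,\mathbf v\in X_k\text{ and }g_k(\mathbf u)<0<g_k(\mathbf v). \tag{8}
$$

Indeed, take $t\in(0,1)$ with $tg_k(\mathbf u)+(1-t)g_k(\mathbf v)=0$, and let $\mathbf w$ be given by Lemma 1. By (5), $\mathbf w\in X_k$ and $g_k(\mathbf w)=0$, so $\mathbf w\in X_{k-1}$. Using (5) again,

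$$
0\le h_{k-1}(\mathbf w)\le t\,h_{k-1}(\mathbf u)+(1-t)\,h_{k-1}(\mathbf v)=(1-t)\,g_k(\mathbf v)\,\big(r(\mathbf u)-r(\mathbf v)\big),
$$

which proves (8). Now define

$$
\lambda_k=\inf\{\,r(\mathbf u):\ \mathbf u\in X_k,\ g_k(\mathbf u)<0\,\}. \tag{9}
$$

The set in (9) is nonempty by Assumption 1 and (1). If constraint $k$ is an inequality, the points $\mathbf u$ in (9) lie in $X_{k-1}$, so the set is bounded below by $0$. If it is an equality, Assumption 1 and (1) provide a $\mathbf v\in X_k$ with $g_k(\mathbf v)>0$, and the set is bounded below by $r(\mathbf v)$. In both cases $\lambda_k\in\Gamma_k$.

It remains to check (7). At points of $X_k$ with $g_k\neq0$ we have $h_k=(\lambda_k-r)\,g_k$. This is nonnegative by (9) where $g_k<0$, and by (8) where $g_k>0$. Points of $X_k$ with $g_k=0$ lie in $X_{k-1}$, and there $h_k=h_{k-1}\ge0$. $\square$

**Remark 1.** The proof does not require the infimum of (QP) to be attained. It also allows inequalities and equalities in the same problem, a possibility mentioned in [5].

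**Remark 2.** Formula (9) selects the lexicographically largest vector that satisfies (2b). To see this, let $\boldsymbol\mu\in\Gamma$ satisfy (2b) with $\mu_i=\lambda_i$ for $i<k$. On $X_k$ we have $h_{k-1}+\mu_kg_k\ge-\sum_{i>k}\mu_ig_i\ge0$. Dividing by $g_k$ where it is negative gives $\mu_k\le\lambda_k$.

### 3.2 Constraint matrices with linear terms

We now drop the range condition and take $P$ as in (4). The vector $\tilde A_ip_i+\tilde b_i$ is the projection of $\tilde b_i$ onto the null space of $\tilde A_i$. Hence a nonzero off-diagonal entry of $F_i$, $i\in\mathcal N$, can occur only in the last row or column, and only at a coordinate belonging to a zero eigenvalue of $\tilde A_i$. Let

$$
M=\{m\le p:\ (F_i)_{m,p+1}\ne0\text{ for some }i\in\mathcal N\}.
$$

Then $(F_i)_{mm}=0$ for all $m\in M$ and $i\in\mathcal N$, so the coordinates in $M$ enter the constraints linearly.

**Theorem 2.** *Let Assumption 1 hold and let $P$ be given by (3) and (4). Suppose that*

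1. *the principal submatrix of $F_0$ indexed by $M$ is positive semidefinite;*
2. *$(F_0)_{mj}=0$ whenever $m\in M$ and $j\in\{1,\dots,p\}\setminus M$;*
3. *for some sign matrix $D$, the principal submatrix of $DF_0D$ indexed by $\{1,\dots,p+1\}\setminus M$ is a Z-matrix.*

*Then (QP) has the $\mathcal S$-property.*

*Proof.* See Appendix A. $\square$

**Remark 3.** Theorem 5 of [4] assumes $A_0\succeq0$, which implies condition 1, together with condition 3 and the vanishing of off-diagonal entries in the rows indexed by $M$. That last hypothesis is written there for $A_0$, but its proof uses it for $F_0$ [4, eq. (2.104)]. Read for $F_0$, it implies condition 2. With this reading, Theorem 2 contains that result and does not require a convex objective.

## Appendix A Proofs

*Proof of Theorem 2.* The proof of Theorem 1 uses the matrices $F_i$ only through (5), so it suffices to establish (5). Normalize $D$ and define $\xi,\eta$ as in Lemma 1. Define $\zeta_j$ by (6) for $j\notin M$, and put $\zeta_m=t\xi_m+(1-t)\eta_m$ for $m\in M$. Again $\zeta_{p+1}=1$, so $PD\zeta=\bar{\mathbf w}$ for some $\mathbf w$.

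On the hyperplane $y_{p+1}=1$, each form $y^TDF_iDy$, $i=0,\dots,N$, is the sum of a quadratic form in $(y_j)_{j\notin M}$ and a function of $(y_m)_{m\in M}$. For $i=0$ this splitting is condition 2. For $i\in\mathcal N$ the first summand is diagonal and the second is linear, so both are averaged exactly at $\zeta$. For $i=0$ the first summand has a Z-matrix by condition 3, so the computation in Lemma 1 bounds it by the average. The second is convex by condition 1, so it too is at most the average. Adding the two parts gives (5). $\square$
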